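# A Temporal Transfer Principle from Deterministic to Stochastic Network Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic network calculus provides delay bounds for a much wider range of networks than its stochastic counterpart. This paper shows that such bounds can be carried over to the stochastic setting without looking at their proofs. We consider fixed-route networks of arbitrary topology, cycles included, described by token-bucket arrival curves and rate-latency service curves. The network must have load below one and finite deterministic worst-case delays, and the deterministic bound must allow variable packet lengths.

The key idea is to change the time scale and the packet lengths of a sample path so that it obeys the deterministic curves, while a chosen window is left intact. It follows that the number of packets exceeding $1+\eta$ times the deterministic bound is at most a constant times the number of curve violations. For a flow with positive throughput, this bounds the long-run fraction of late packets under time-domain stochastic curves, with arbitrary bounding functions, arbitrary dependence and no loss in the rates. Per-flow service curves, including FIFO leftover service, transfer in the same way.

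We also prove a converse. When the quantiles of the bounding functions are large and comparable, the worst possible stochastic delay quantile is the deterministic worst-case delay evaluated at those quantiles, up to a factor $1\pm\eta$ in delay and a constant factor in probability. For exponential bounding functions this identifies the exact worst-case decay rate. A second exact formula holds for independent time-indexed envelopes.

## 1. Introduction

Network calculus derives performance guarantees for a network from descriptions of its sources and nodes. In the deterministic theory these descriptions are never violated, and bounds are known for FIFO aggregation, blind multiplexing and many networks with cycles [2, 3, 8, 18]. In the stochastic theory each description may fail with a probability given by a bounding function. Its results have been obtained separately for each operation, topology and class of bounding functions.

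The time-domain calculus of Xie, Jiang and Xie [21] illustrates the difficulty. Its basic models constrain the arrival and departure times of individual packets, which suits links with retransmissions or random access. However, its concatenation theorem needs bounding functions that can be integrated arbitrarily often. The service left to one flow of a FIFO aggregate is posed there as an open issue.

Both problems belong to a larger question: does a deterministic bound for a network imply a stochastic bound for the same network? The calculus of [17] raised the hope of such a transfer. Ciucu and Schmitt [10] showed that its traffic model is quasi-deterministic for stationary ergodic sources, and observed that the other models offer no straightforward transfer. The obstacle is that a deterministic theorem needs its hypotheses throughout the past, whereas a random source eventually violates any fixed token bucket.

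This paper removes the obstacle by working with time stamps. An increasing change of time preserves the order of all events, and therefore preserves FIFO at all nodes at once. If packets are shortened in the same proportion as time is compressed, rates are almost preserved, while bursts and latencies shrink. Violations far from a given packet can thus be scaled away. The result is a legitimate deterministic scenario in which that packet has its true delay.

For deterministically stable networks with linear curves and load below one, we obtain three results.

- **Transfer.** Every deterministic delay bound, and every per-flow service curve with rate above the flow's arrival rate, yields a stochastic one (Theorems 1 and 2). The deterministic result must allow variable packet lengths. The conclusion concerns the long-run fraction of packets of a flow with positive throughput.
- **Converse.** For large, comparable quantiles, no stochastic analysis based on the same curves can do essentially better than transferring the exact deterministic worst case (Theorem 3).
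- **Independence.** With time-indexed envelopes, the transfer retains the gain from independent elements and gives the exact worst-case decay rate (Theorem 4 and Corollary 2).

Section 2 specifies the system and reviews related work. Section 3 defines the models and two transformations of sample paths. Section 4 states the transfer properties, and Section 5 concludes. Proofs are in the Appendix.

## 2. Network Model and Related Work

The following assumptions hold throughout.

- There are finitely many flows. Each follows a fixed route of at most $L$ distinct nodes. Together the routes may form cycles.
- The network is initially empty and lossless, and every packet eventually leaves it.
- At each node the flows are partitioned into classes, and each class is served in FIFO order. A single class gives a FIFO node, and one class per flow gives blind multiplexing.
- Packets of the stochastic network have length one, as in [21]. Packets of a deterministic scenario may have any positive lengths.

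### 2.1. Notations and System Specification

A packet $p$ has length $\ell(p)$, enters the network at time $a(p)$ and exits at time $d(p)$. Its delay is $D(p)=d(p)-a(p)$. It arrives at node $v$ at time $a_v(p)$ and departs at time $d_v(p)$. Departure from one node and arrival at the next are a single event, so a packet has at most $L+1$ events.

A *trace* $\Omega$ is a set of packets together with a list of all their events. The list respects the routes and the FIFO order of each class. Event times are non-decreasing along the list, and tend to infinity if the list is infinite. The list also orders simultaneous events. Times are non-negative, except in the transformed traces of Section 3.3, where the origin is irrelevant.

We write $\ell(B)$ for the total length of a set $B$ of packets, $|I|$ for the length of an interval, $[z]^+=\max\{z,0\}$, $\|x\|=\max_e x_e$, and $\mathbf 1$ for the all-ones vector. A *bounding function* is any non-negative non-increasing function on $[0,\infty)$.

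### 2.2. Mathematical Basis

For a service curve $\gamma$ we use the max-plus convention of [21],
$$a\bar\otimes\gamma(n)=\max_{0\le m\le n}\{a(m)+\gamma(n-m+1)\}.$$

We also use the covering argument behind the Hardy–Littlewood maximal inequality: every finite family of intervals has a subfamily with the same union that covers no point more than twice. A minimal subfamily works, because among three intervals with a common point, one lies in the union of the other two.

### 2.3. State of the Art

Stochastic concatenation has been proved under an a priori time-scale bound or a stronger service definition [6], for integrable bounding functions [9], and for power laws with a logarithmic correction [19]. Moment generating functions handle tandems [14] and trees [5], with refinements by martingales [4]. Rejoining flows are treated in [5] with Hölder's inequality. The early papers [7, 22] also obtain exponential bounds for certain cyclic networks. None of these works takes an arbitrary deterministic bound as its input.

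Fluid limits give a different link between deterministic and stochastic networks. Fluid stability implies finite moments for renewal inputs with sufficiently many moments [12], and an analogous method proves adversarial stability [15]. These results do not identify delay quantiles. Fluid stability does not even imply exponential tails for all policies [16]. In real-time systems, typical worst-case analysis [20] counts the late jobs caused by sporadic overload, using busy windows.

Our proofs borrow the stopped-time method [11, 18] and the linear discounting of past violations from [9]. Lemma 2 is similar in spirit to stability results for slowly varying systems [13]. To our knowledge, the simultaneous rescaling of time and packets, and the theorems that follow from it, are new.

## 3. Time-domain Modeling and Transformations

The network is described by a finite set $E$ of *constraints*. Constraint $e$ concerns a set $F_e$ of flows and has a rate $r_e>0$. It assigns to each packet $p$ of $F_e$ an *excess* $X_e(p)$, measured in time. The sets $F_e$ may overlap. Thus one may describe aggregates as well as single flows, or give a flow several token buckets.

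### 3.1. Time-domain Traffic and Service Models

**Definition 1. (Traffic Constraint)** Order the packets of $F_e$ by entry. Let $[q,p]$ be the set of those from $q$ to $p$, both included. Then
$$X_e(p)=\max_{q\le p}\Big\{\frac{\ell([q,p])}{r_e}-\big(a(p)-a(q)\big)\Big\}.$$

A service constraint belongs to a node $v$ used by all flows of $F_e$. It is defined through *tests*. A test is a pair $(I,B)$ of an interval and a set of packets, and its excess is $|I|-\ell(B)/r_e$.

**Definition 2. (i.d Constraint)** Order the packets of $F_e$ by arrival at $v$. A test of $p$ is given by a packet $q\le p$ and a time $s\le a_v(q)$. It has $I=[s,d_v(p)]$, and $B$ consists of the packets from $q$, included, to $p$, excluded. The excess $X_e(p)$ is the *smallest* excess of a test of $p$.

**Definition 3. (Strict Constraint)** A test of $p$ is given by an arrival or departure $\omega$ of $F_e$ at $v$ that precedes the departure of $p$, such that $v$ always holds a packet of $F_e$ between these two events. The interval $I$ runs from the time of $\omega$ to $d_v(p)$. The set $B$ consists of the packets of $F_e$ that leave $v$ strictly between the two events in the list. The excess $X_e(p)$ is the *largest* excess of a test of $p$.

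In both cases every packet of $B$ has an event in $I$.

We number the packets of $F_e$ by $n=0,1,\dots$, in order of entry for Definition 1, of arrival at $v$ for Definition 2, and of departure from $v$ for Definition 3.

**Definition 4. (Stochastic Model)** A random trace with unit packets *has bounding functions* $(j_e)_{e\in E}$ if
$$P\{X_e(n)>z+1/r_e\}\le j_e(z)\qquad\text{for all } e,\ n\ge0,\ z\ge0. \tag{1}$$
The event is empty if packet $n$ does not exist.

**Remark.** For a traffic constraint, (1) is exactly the virtual-waiting-delay (v.w.d) stochastic arrival curve $\lambda(n)=n/r_e$ of [21]. For an i.d constraint, it is exactly the inter-departure (i.d) stochastic service curve $\gamma(n)=n/r_e$ of [21]. For a strict constraint on all flows of a non-preemptive work-conserving node with service times $\delta_k$, it follows from a tail bound on $\max_{m\le n}\sum_{k=m}^n(\delta_k-1/r_e)$.

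Condition (1) concerns one packet at a time. It holds with exponential $j_e$ for Poisson sources and geometric retransmissions at suitable rates, so it is not quasi-deterministic in the sense of [10].

### 3.2. The Deterministic Model

**Definition 5. (Conforming Trace)** Let $x\in(0,\infty)^E$. A trace is *$x$-conforming* if $X_e(p)\le x_e$ for all $e$ and $p$. The *deterministic worst-case delay* $D_f(x)$ is the supremum of the delays of flow $f$ over all finite $x$-conforming traces.

Multiplying all times and lengths by $c>0$ multiplies all excesses and delays by $c$. Hence $D_f$ is non-decreasing and
$$D_f(cx)=cD_f(x). \tag{2}$$
A single short packet shows that $D_f(\mathbf 1)\ge1$.

**Lemma 1. (Relation to Space-domain Models)** Consider a finite $x$-conforming trace with distinct event times. Each traffic constraint gives $F_e$ the arrival curve $r_e(t+x_e)$. Each i.d constraint gives $F_e$ the min-plus service curve $r_e[t-x_e]^+$, and each strict constraint gives it the same function as a strict service curve.

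Ties can be removed by arbitrarily small shifts, followed by a scaling with factor close to one. Therefore every delay bound that deterministic network calculus derives from these curves and the FIFO classes is an upper bound on $D_f(x)$. Bounds that also use link shaping or a minimum packet length are not covered.

The following two conditions are assumed in all remaining results.

- **Load.** Every flow is under a traffic constraint. There is $u<1$ such that, for each service constraint $e$, the set $F_e$ is covered by traffic constraints whose rates sum to at most $ur_e$.
- **Deterministic stability.** $D_f(\mathbf 1)<\infty$ for every flow $f$.

Given the load condition, stability holds in feed-forward networks where every flow has a service constraint at each of its nodes. It also holds in rings with per-flow token buckets and strict service curves [2]. It can fail in general FIFO networks [1], and sufficient conditions are given in [2, 3, 8].

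### 3.3. Transformations of Traces

Fix $x$, a number $\eta\in(0,1)$, and any $\bar D\ge\max_fD_f(x)$. With minima taken over the service constraints, put
$$\tau=\min_e x_e,\qquad b=\min_e r_ex_e,\qquad H=\frac{3(\bar D+\|x\|)}{1-u},\qquad \kappa=\frac{\eta\tau}{6H^2}. \tag{3}$$

For a window $J=[t_0,t_1]$, define
$$S(s)=1+\kappa\,\mathrm{dist}(s,J),\qquad \varphi(s)=t_0+\int_{t_0}^s\frac{dt}{S(t)}.$$
The *time change around $J$* replaces every event time $s$ by $\varphi(s)$, and every length $\ell(p)$ by $\ell(p)/S(a(p))$. It keeps the list of events, so it produces a trace of the same network. Times in $J$, and the lengths of packets entering in $J$, are unchanged.

**Lemma 2. (Time Change)** Call a test $(I,B)$ of a service constraint $e$ *acceptable* if its excess is at most $(1+\eta/2)\,x_e\max_IS$. Suppose that a finite trace satisfies the following.

1. $X_e(p)\le x_e\big(1+\kappa[t_0-a(p)]^+\big)$ for each traffic constraint and each of its packets.
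2. Each packet of an i.d constraint has an acceptable test, and all tests of the strict constraints are acceptable.

Then its time change around $J$ is $(1+\eta)x$-conforming.

Lemma 2 tolerates violations that grow linearly with their distance from $J$. Condition (1) at a single threshold, however, controls the number of violations and says nothing about their size. The second transformation converts one into the other.

The *stopped trace* $\Omega^t$ is obtained by dropping the packets that enter after time $t$, and moving all remaining events later than $t$ back to time $t$, in their original order. Let $N_e(t)$ be the number of packets of $F_e$ that have entered the network by time $t$. Count the violations in $\Omega$ by
$$V(t)=\sum_{e\in E}\#\{n<N_e(t):X_e(n)>x_e\}.$$

**Lemma 3. (Removal)** Let $\Omega$ have unit packets. One can delete at most $V(t)$ packets from $\Omega^t$, and find a measure $\nu$ on the time axis of total mass at most $(L+1)V(t)/b$, such that the remaining trace satisfies the following.

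1. $X_e(p)\le x_e$ for each traffic constraint and each of its packets.
2. Each packet of an i.d constraint has a test $(I,B)$ with excess at most $x_e(1+\nu(I))$, and all tests of the strict constraints obey this bound.

## 4. Fundamental Properties

Fix a flow $f$, and let $\rho$ be the smallest rate of a traffic constraint that contains it. For $r_0\in(\rho,\infty]$, the end-to-end *lateness* of a packet $p$ of $f$ is
$$\Lambda(p)=\min_{q\le p}\Big\{d(p)-a(q)-\frac{\ell([q,p))}{r_0}\Big\}.$$
Here only packets of $f$ are counted, in order of entry, and $[q,p)$ excludes $p$.

For $r_0=\infty$, lateness is delay. For unit packets and $\gamma(n)=n/r_0$, it equals $d(n)-a\bar\otimes\gamma(n)+1/r_0$. Bounds on $\Lambda$ therefore cover delay guarantees, concatenation and leftover service together.

### 4.1. Transfer of Service Guarantees

**Theorem 1. (Sample-path Transfer)** Assume the load and stability conditions. Suppose that $\Lambda(p)\le y$ for every packet of $f$ in every finite $x$-conforming trace. With the notation (3), let
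$$\Theta=\frac{2(y+\|x\|)}{1-\rho/r_0},\qquad K=1+\frac{12(L+1)\rho}{\eta b}\max\Big\{\Theta,\frac{2H^2}{\tau}\Big\}.$$
Then, in every trace with unit packets and for every $t\ge0$,
$$\#\{p\text{ of flow }f:\ a(p)<t-\Theta,\ \Lambda(p)>(1+\eta)y\}\le K\,V(t).$$

The constant $K$ does not depend on the size or the placement of the violations. It is also unchanged when $x$, $y$ and $\bar D$ are multiplied by a common factor.

We say that $f$ *has throughput at least* $\mu>0$ if it has infinitely many packets and their entry times satisfy $P\{a(n)>n/\mu\}\to0$. For the packets of $f$, write
$$\bar P\{\Lambda>z\}=\limsup_{n\to\infty}\frac1n\sum_{k<n}P\{\Lambda(k)>z\}.$$
If $\Lambda(n)$ has a limiting distribution, its tail is at most $\bar P\{\Lambda>z\}$.

**Theorem 2. (Stochastic Transfer)** In the setting of Theorem 1, let $x_e\ge1/r_e$ for all $e$. If a random trace has bounding functions $(j_e)$ and $f$ has throughput at least $\mu$, then
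$$\bar P\{\Lambda>(1+\eta)y\}\le\sum_{e\in E}\Big(1+\frac{Kr_e}{\mu}\Big)\,j_e\Big(x_e-\frac1{r_e}\Big). \tag{4}$$

No independence, stationarity or integrability is required, and the deterministic bound is used at the same rates as the stochastic curves. Replacing $(x,y)$ by $(cx,cy)$ for $c\ge1$ bounds the whole remaining tail with the same $K$.

**Remark.** Averaging over packets cannot be avoided under (1). Consider a constant-rate FIFO node. Let a cross flow slowly send a number of packets that is uniform on $\{1,\dots,M\}$, pause, and then send $k$ packets at a fixed instant, just ahead of a fixed packet of $f$. Each index belongs to the burst with probability at most $k/M$. For large $M$, the cross flow therefore meets any given strictly positive bounding function. Yet the chosen packet of $f$ always waits for $k$ packets, and $k$ is arbitrary.

**Example 1. (FIFO Leftover Service)** Let $f$ cross $N$ FIFO nodes. Node $k$ has an i.d constraint on its aggregate, with rate $R_k$ and threshold $T_k$. It also carries a one-hop cross flow with rate $\rho_k<R_k-\rho$ and threshold $x_k$. The deterministic FIFO result [18] gives
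$$r_0=\min_k(R_k-\rho_k),\qquad y=\sum_{k=1}^N\Big(T_k+\frac{\rho_kx_k}{R_k}\Big).$$

To check this in the time domain, take a best test of $p$ at node $k$. Let it start at $q$, and let $\ell_f$ be the total length of its packets from $f$. Its cross traffic is at most $\rho_k(a_k(p)-a_k(q)+x_k)$. Hence $d_k(p)-T_k-\rho_kx_k/R_k$ is at most a convex combination of $a_k(p)$ and $a_k(q)+\ell_f/(R_k-\rho_k)$, and so at most their maximum. These bounds compose along the path.

Theorem 2 now gives $f$ an end-to-end i.d service curve of rate $r_0$ under stochastic cross traffic and stochastic service. For linear curves this answers the open issue of [21], in the averaged form that the preceding remark shows to be needed.

**Example 2. (Arbitrary FIFO Topology)** Let every node $v$ be FIFO, with an i.d constraint of rate $R_v$ and threshold $T$ on all its flows. Let the flows that use $v$ obey, at entry, a joint traffic constraint with rate $uR_v$ and threshold $\sigma$. If $u<1$ and $(L-1)u<1$, the argument of Charny and Le Boudec [8] applies. The largest single-node delay $w$ in a finite conforming trace satisfies $w\le T+u\sigma+(L-1)uw$. Thus (4) bounds the delay with
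$$y=\bar D=\frac{L(T+u\sigma)}{1-(L-1)u},$$
whatever the cycles, the tails and the dependence between sources and nodes.

### 4.2. Optimality of the Transfer

Fix $\mu\in(0,\rho)$. Let $P^*(z)$ be the supremum of $\bar P\{D>z\}$ over all random traces that have bounding functions $(j_e)$ and in which $f$ has throughput at least $\mu$. This is the best bound that any method can derive from the model. Define the quantile vector $\xi(\varepsilon)$ by
$$\xi_e(\varepsilon)=\inf\{z\ge0:j_e(z)\le\varepsilon\}.$$

**Theorem 3. (Worst-case Quantiles)** Assume the load and stability conditions, and let $\eta,c\in(0,1)$. There is a constant $C$, depending only on the network, $\mu$, $\eta$ and $c$, with the following property. For all bounding functions and all $\varepsilon\in(0,1)$ such that $\xi=\xi(\varepsilon)$ is finite and $\min_e\xi_e\ge\max\{C,c\|\xi\|\}$,
$$P^*\big((1+\eta)D_f(\xi)\big)\le C\varepsilon,\qquad P^*\big((1-\eta)D_f(\xi)\big)\ge\varepsilon/C.$$

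**Corollary 1. (Exact Tail Behavior)** Assume the load and stability conditions.

1. If $j_e(z)=c_e\exp(-\theta_ez)$ with $c_e,\theta_e>0$, then
$$\lim_{z\to\infty}-\frac1z\log P^*(z)=\frac1{D_f\big((1/\theta_e)_{e\in E}\big)}.$$
2. If every $j_e(z)$ is of exact order $z^{-\alpha}$, for a common $\alpha>0$, then so is $P^*(z)$.

The second part includes non-integrable bounding functions. No power and no logarithmic factor is lost, even in networks with cycles.

### 4.3. Independent Elements

To use independence, violations must be indexed by a common clock. Let $Y_e(t)$ be the largest excess $X_e(p)$, computed in $\Omega^t$, among packets whose relevant event has time $t$ in $\Omega^t$. The relevant event is the entry for a traffic constraint and the departure from the node for a service constraint. Put $Y_e(t)=0$ if there is no such packet.

An *envelope* of $e$ is a non-negative sequence $Z_e(0),Z_e(1),\dots$ with $Y_e(t)\le Z_e(\lceil t\rceil)$ for all $t\ge0$.

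For a traffic constraint, $r_eY_e(t)$ is at most the backlog of a virtual queue of rate $r_e$ fed by $F_e$. For a strict constraint, suppose the node completes at least $\mathcal S(s,t)$ unit packets of $F_e$ inside any backlogged interval $(s,t)$. Then $Y_e(t)\le\sup_{s\le t}\{t-s-\mathcal S(s,t)/r_e\}$. Independent sources and independent capacity processes thus have independent envelopes.

Let $\mathrm{Age}_f(t)$ be the largest value of $t-a(p)$ over packets of $f$ with $a(p)\le t<d(p)$, and zero if there are none.

**Theorem 4. (Substitution of Random Parameters)** Assume the load and stability conditions. For each $\eta\in(0,1)$ there is $\delta>0$ such that, for every trace, all envelopes and every integer $t\ge0$,
$$\mathrm{Age}_f(t)\le(1+\eta)^2D_f\big(Z^*+\eta(1+\|Z^*\|)\mathbf 1\big),\qquad Z_e^*=\max_{0\le k\le t}\{Z_e(t-k)-\delta k\}.$$

Each $Z^*_e$ depends on one envelope only. The random parameters substituted into the deterministic formula are therefore independent whenever the envelopes are.

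**Corollary 2. (Decay Rate: Independent Condition)** Assume the load and stability conditions, and fix $\theta_e>0$ and $c_e\ge1$. Let $P^\circ(z)$ be the supremum of $P\{\mathrm{Age}_f(t)>z\}$ over all integers $t$ and all random unit-packet traces having mutually independent envelopes with
$$P\{Z_e(k)>z'+1/r_e\}\le c_e\exp(-\theta_ez')\qquad\text{for all } k,\ z'\ge0.$$
Then
$$\lim_{z\to\infty}-\frac1z\log P^\circ(z)=\theta^*:=\inf\Big\{\sum_e\theta_ex_e:\ x\in(0,\infty)^E,\ D_f(x)\ge1\Big\}.$$

**Remark.** Suppose a deterministic analysis gives $D_f(x)\le\sum_eg_ex_e$ with $g_e>0$. The decay rate is then at least $1/\sum_e(g_e/\theta_e)$ in Corollary 1, and at least $\min_e\theta_e/g_e$ in Corollary 2. Both values are exact when the deterministic analysis is exact.

## 5. Conclusions and Open Issue

In a deterministically stable network with linear curves and load below one, deterministic guarantees survive rare violations of their hypotheses. This gives stochastic delay bounds and per-flow service curves for the time-domain models, on any such topology and for any bounding functions. Conversely, the deterministic worst-case delay determines the best possible stochastic tail bounds, in the sense of Theorem 3 and Corollary 2.

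The constant $K$ has not been optimized. It grows quadratically in $H/\tau$, so dedicated methods for tandems and trees may give better numbers at moderate violation probabilities. Its best possible order remains open. It is also open whether bounds that exploit link shaping can be transferred, since the stopped trace does not respect a maximum link speed.

## Appendix A. Proofs of theorems and lemmas

### Proof of Lemma 1

For a traffic constraint, apply Definition 1 to the first and last packets that enter in a given interval.

For a service constraint, let $A(t)$ and $A^*(t)$ be the amounts of $F_e$ that arrive at and leave $v$ strictly before $t$.

In the i.d case, let $p$ be the first packet in arrival order with $d_v(p)\ge t$. If there is none, or if $a_v(p)\ge t$, then $A^*(t)=A(t)$. Otherwise take a best test of $p$, which has $s=a_v(q)$. Then
$$A^*(t)\ge A(s)+\ell(B)\ge A(s)+r_e[t-s-x_e]^+.$$

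In the strict case, let $(s,t]$ be backlogged. The last event of $F_e$ at $v$ up to time $s$ and the first departure from time $t$ on define a test. Its interval contains $[s,t]$, and its packets depart in $(s,t)$. Hence $A^*(t)-A^*(s)\ge\ell(B)\ge r_e[t-s-x_e]^+$. ∎

### Proof of Lemma 2

From (3),
$$\kappa H\le\eta/18,\qquad 2\kappa\bar D\le\kappa H,\qquad\kappa\|x\|\le1. \tag{5}$$
For $c\ge0$, let $\Omega_c$ be the trace obtained by using $S+c$ in place of $S$ in the time change. Write $w=1/(S+c)$, and let $\varphi_c$ be the corresponding time map. We must show that $\Omega_0$ is $(1+\eta)x$-conforming.

*Step 1: traffic constraints.* Let $A_e(I)$ be the total original length of the packets of $F_e$ that enter in $I$. For $s\le s'$,
$$A_e([s,s'])/r_e\le s'-s+x_e\big(1+\kappa[t_0-s']^+\big). \tag{6}$$
To see this, apply hypothesis 1 to the last packet entering in $[s,s']$, and note that $t+\kappa x_e[t_0-t]^+$ is non-decreasing in $t$ by (5).

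Fix $I=[s,s']$ and let $w^*=\max_Iw$. For $0<z\le w^*$, the set $I_z=\{t\in I:w(t)\ge z\}$ is a closed interval.

- If $s'<t_0$, its right endpoint is $s'$, and $1+\kappa(t_0-s')\le1/w^*$.
- If $s'\ge t_0$, its right endpoint is at least $t_0$, and $1\le1/w^*$.

In both cases (6) gives $A_e(I_z)/r_e\le|I_z|+x_e/w^*$. Integrating over $z\in(0,w^*]$ yields
$$\frac1{r_e}\sum_{p\text{ of }F_e,\ a(p)\in I}\ell(p)\,w(a(p))\le\int_Iw(t)\,dt+x_e=\varphi_c(s')-\varphi_c(s)+x_e.$$
So every $\Omega_c$ satisfies each traffic constraint with threshold $x_e$.

*Step 2: a continuity argument.* Let $m(c)$ be the maximum of $[X_e(p)]^+/x_e$ in $\Omega_c$, over all service constraints and their packets. The list of events does not depend on $c$. Each excess is a maximum or minimum of finitely many continuous functions of $c$, because a best i.d test has $s=a_v(q)$. Hence $m$ is continuous.

As $c\to\infty$, all lengths and time differences tend to zero, so $m(c)\to0$. Since $1+\eta<2$, the intermediate value theorem reduces the lemma to the implication
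$$m(c)\le2\ \Longrightarrow\ m(c)\le1+\eta. \tag{7}$$

*Step 3: acceptable tests are short.* Assume $m(c)\le2$. Then $\Omega_c$ is $2x$-conforming, so by (2) all its delays are at most $2\bar D$.

Let $(I,B)$ be an acceptable test of $e$ in the original trace, with $I=[s,s']$. Put $M=\max_I(S+c)$ and $g=|I|/M$. Acceptability gives
$$\ell(B)/r_e\ge M\big(g-(1+\eta/2)x_e\big). \tag{8}$$

A packet $q\in B$ has an event at some time $t\in I$, and $\varphi_c(t)-\varphi_c(a(q))\le2\bar D$. Almost everywhere, $|(\log(S+c))'|\le\kappa\varphi_c'$. Therefore $S+c\le M\exp(2\kappa\bar D)$ on $[a(q),t]$. With (5), this gives
$$w(a(q))\ge\frac{1-\kappa H}{M},\qquad t-a(q)\le3\bar DM. \tag{9}$$

All packets of $B$ thus enter in $[s-3\bar DM,s']$. By the load condition, (6), and $1+\kappa[t_0-s']^+\le M$,
$$\ell(B)/r_e\le uM\big(g+3\bar D+\|x\|\big).$$
Together with (8), this gives $(1-u)g\le3\bar D+3\|x\|$, that is, $g\le H$.

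*Step 4: the transformed test.* On $I$ we have $S+c\ge M-\kappa|I|\ge M(1-\kappa H)$. The transformed interval therefore has length at most
$$\frac{g}{1-\kappa H}\le g(1+2\kappa H).$$
By (8) and (9), the transformed length of $B$, divided by $r_e$, is at least $(1-\kappa H)g-(1+\eta/2)x_e$. The transformed test thus has excess at most
$$3\kappa Hg+(1+\eta/2)x_e\le\eta\tau/2+(1+\eta/2)x_e\le(1+\eta)x_e.$$
The time change maps the tests of each packet bijectively to its tests in $\Omega_c$. Hypothesis 2 now gives (7). ∎

### Proof of Lemma 3

Call an event of $\Omega^t$ *moved* if its time in $\Omega$ exceeds $t$. The unmoved events form a common initial segment of the two lists. For each constraint we mark at most as many packets as its term in $V(t)$.

For a traffic constraint, mark the packets that enter by time $t$ and have $X_e>x_e$. For an i.d constraint, mark the packets that reach $v$ by time $t$ in $\Omega$ and have $X_e>x_e$ in $\Omega$. In both cases their indices are below $N_e(t)$.

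For a strict constraint, suppose that after the last unmoved event, $n_0$ packets of $F_e$ have left $v$ and $k$ are present there. Then $n_0+k\le N_e(t)$. Mark the packets $n<n_0$ with $X_e(n)>x_e$.

If $k\ge1$, consider the unmoved events $\omega$ of $F_e$ at $v$ after which $v$ holds a packet of $F_e$ throughout the rest of the initial segment. Let $Y$ be the maximum, over these events, of
$$t-\mathrm{time}(\omega)-\frac{\#\{\text{unmoved departures of }F_e\text{ from }v\text{ after }\omega\}}{r_e}.$$
For $0\le i<k$, the node remains occupied in $\Omega$ until departure number $n_0+i$. Hence $X_e(n_0+i)\ge Y-i/r_e$. Let $k'$ be the number of $i\in\{0,\dots,k-1\}$ with $Y-i/r_e>x_e$. These account for $k'$ further violations counted in $V(t)$.

- If $k'=k$, mark the $k$ packets that are present.
- If $k'<k$, then $Y-k'/r_e\le x_e$. Mark the packets that make the first $k'$ moved departures of $F_e$ from $v$ in $\Omega^t$.

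Delete all marked packets from $\Omega^t$ and call the result $\Omega'$. Let $\nu$ put mass $1/b$ at the time, in $\Omega^t$, of each event of each marked packet. Its total mass is at most $(L+1)V(t)/b$.

Deletion does not increase traffic excesses, so assertion 1 holds. Removing the marked packets from a test $(I,B)$ raises its excess by at most $b\nu(I)/r_e\le x_e\nu(I)$. It remains to obtain the required tests from tests of $\Omega^t$ with excess at most $x_e$.

Let $p$ be an unmarked packet of an i.d constraint. If its arrival at $v$ is moved, it has a test of length zero. Otherwise its best test in $\Omega$ has excess at most $x_e$, and stopping can only shorten the interval. Keep the starting time $s$, and replace $q$ by the first unmarked packet from $q$ on. This is the required test in $\Omega'$.

Finally, the two events of a strict test in $\Omega'$ also define a test in $\Omega^t$. There are three cases.

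- Neither event is moved. The excess is at most $x_e$, because the departing packet is unmarked.
- Both events are moved. The excess is at most zero.
- Only the final event is moved. Then one of the $k$ packets present is unmarked, so $k'<k$. The departing packet is unmarked, so at least $k'$ moved departures precede it. The excess is at most $Y-k'/r_e\le x_e$. ∎

### Proof of Theorem 1

Take $\Omega'$ and $\nu$ from Lemma 3. Let $p$ be a packet of $f$ in $\Omega'$ with $a(p)<t-\Theta$. Put $J=[a(p)-\Theta,a(p)+\Theta]$, and let $J_m$ be the closed $m$-neighborhood of $J$. Call $p$ *good* if
$$\nu(J_m)\le\eta/2+\kappa m\qquad\text{for all }m\ge0.$$

*Good packets are not late.* Let $p$ be good. A test interval $I$ lies in $J_m$ for $m=\max_{s\in I}\mathrm{dist}(s,J)$. Hence
$$1+\nu(I)\le(1+\eta/2)(1+\kappa m)=(1+\eta/2)\max_IS.$$
By Lemmas 2 and 3, the time change of $\Omega'$ around $J$ is $(1+\eta)x$-conforming.

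After scaling, the deterministic hypothesis applies to this trace. Write $\tilde\ell$ for its lengths, and let $d(p)$ be the exit time in $\Omega'$. There is a packet $q\le p$ of $f$ with
$$g:=\varphi(d(p))-\varphi(a(q))\le(1+\eta)y+\tilde\ell([q,p))/r_0. \tag{10}$$
The traffic constraint of rate $\rho$ gives $\tilde\ell([q,p))\le\rho(g+2\|x\|)$. Substituting into (10) yields $g\le\Theta$.

The point $\varphi(a(p))=a(p)$ lies between $\varphi(a(q))$ and $\varphi(d(p))$, so both of these belong to $J$. The map $\varphi$ is strictly increasing and is the identity on $J$. Thus $[a(q),d(p)]\subseteq J$, and none of the times or lengths in (10) was changed.

Moreover $d(p)<t$, so the exit of $p$ was not moved. Restoring the deleted packets can only increase $\ell([q,p))$. Hence $\Lambda(p)\le(1+\eta)y$ in $\Omega$.

*Few packets fail to be good.* For each packet that is not good, choose an interval $J_m$ with $\nu(J_m)>\eta/2+\kappa m$. By Lemma 3, the number of packets of $f$ in $\Omega'$ that enter in this interval is at most
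$$\rho(2\Theta+2m+\|x\|)\le\rho(3\Theta+2m)\le\rho\max\Big\{\frac{6\Theta}{\eta},\frac2\kappa\Big\}\,\nu(J_m).$$
Pass to a subfamily with the same union that covers no point more than twice. The number of packets that are not good is then at most
$$2\rho\max\Big\{\frac{6\Theta}\eta,\frac{12H^2}{\eta\tau}\Big\}\frac{(L+1)V(t)}b=(K-1)V(t).$$
Adding the at most $V(t)$ deleted packets completes the proof. ∎

### Proof of Theorem 2

Write $\varepsilon_e=j_e(x_e-1/r_e)$. Given $n$, put $t=n/\mu+\Theta+1$ and $n_e=\lfloor r_e(t+\|x\|)\rfloor$.

Suppose $N_e(t)>r_e(t+\|x\|)$ for a traffic constraint $e$. Then packet $n_e$ of $F_e$ enters by time $t$, and
$$X_e(n_e)\ge(n_e+1)/r_e-t>x_e.$$
This has probability at most $\varepsilon_e$.

If it happens for no traffic constraint, the load condition gives $N_e(t)\le n_e$ for all $e\in E$. In that case
$$V(t)\le\sum_e\#\{k<n_e:X_e(k)>x_e\}.$$
If also $a(n)\le n/\mu$, Theorem 1 covers the first $n$ packets of $f$. Therefore
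$$\frac1n\sum_{k<n}P\{\Lambda(k)>(1+\eta)y\}\le P\{a(n)>n/\mu\}+\sum_e\varepsilon_e+\frac Kn\sum_en_e\varepsilon_e.$$
Since $n_e/n\to r_e/\mu$, this proves (4). ∎

### Proof of Theorem 3

*Upper bound.* Let $x=(1+\eta/3)\xi$. If $C$ is large, then $x_e-1/r_e>\xi_e$, so $j_e(x_e-1/r_e)\le\varepsilon$. Apply Theorem 2 with $\eta/3$ in place of $\eta$, and with
$$r_0=\infty,\qquad y=D_f(x),\qquad\bar D=\|x\|\max_{f'}D_{f'}(\mathbf 1).$$
Because $\min_ex_e\ge c\|x\|$, the constant $K$ is bounded independently of $\xi$. The inequality $(1+\eta/3)^2\le1+\eta$ gives the claim.

*Lower bound, Step 1: splitting packets.* Consider a conforming trace with integer lengths. Replace each packet by unit packets that move together, so that each event becomes a block of consecutive simultaneous events. Delays and the FIFO order are preserved. Conformity is preserved for the following reasons.

- In a traffic constraint, the intervals are unchanged and the lengths counted can only decrease.
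- In an i.d constraint, start the test at the first piece of the old starting packet. Its set contains all pieces of the old set $B$.
- A strict test within one block has length zero. Any other strict test comes from an old test with the same interval, and contains all pieces of the old set $B$.

*Step 2: finitely many scenarios.* Let $\beta=1-\eta/3$. Choose a finite set $\mathcal Z\subset(0,1]^E$ such that each $\zeta'\in[c,1]^E$ satisfies $\beta\zeta'\le\zeta\le\zeta'$ for some $\zeta\in\mathcal Z$.

For each $\zeta\in\mathcal Z$, choose a finite $\zeta$-conforming trace with rational lengths in which a packet of $f$ has delay above $\beta D_f(\zeta)$. To obtain it, take a nearly worst trace for a slightly smaller multiple of $\zeta$ and perturb its lengths. Let $Q$ be a common denominator of all the lengths used.

Given $\xi$, take $\zeta$ for $\zeta'=\xi/\|\xi\|$. Let $s$ be the largest multiple of $Q$ not exceeding $\|\xi\|$, and let $r_{\min}=\min_er_e$. For large $C$, we have $s\ge\beta\|\xi\|$ and $s\ge1/r_{\min}$.

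Scale the chosen trace by $s$ and split its packets. The resulting *active scenario* is $s\zeta$-conforming, and $s\zeta\le\xi$. It has $O(s)$ packets and duration $O(s)$, with constants independent of $\xi$. At least $s/Q$ packets of $f$ have delay above
$$\beta sD_f(\zeta)\ge\beta^3D_f(\xi)\ge(1-\eta)D_f(\xi).$$

In the *quiet scenario*, the same packets enter one at a time at spacing $1/r_{\min}$, and each crosses the network instantly. Its excesses are at most $1/r_e$.

*Step 3: the random trace.* Divide time into periods of equal length. Each period starts with a slot of fixed length $O(s)$. Independently for each period, the slot contains the active scenario with probability $\varepsilon$ and the quiet scenario otherwise.

The slot is followed by a silence of length $s$, a run of packets of $f$ at spacing $1/\rho$ that cross instantly, and another silence of length $s$. Since $\mu<\rho$, a run of $O(s)$ packets makes the rate of $f$ over a period exceed $\mu$. So $f$ has throughput at least $\mu$.

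Traffic excesses satisfy
$$X_e(n+1)=1/r_e+\big[X_e(n)-(a(n+1)-a(n))\big]^+,$$
so each silence resets them. Earlier periods add no strict tests, and they can only lower i.d excesses. Consequently $X_e(n)\le\xi_e$ in an active scenario, and $X_e(n)\le1/r_e$ elsewhere.

Every period contains the same number of packets of each flow, so each index $n$ belongs to a fixed period. The left side of (1) is therefore at most $\varepsilon<j_e(z)$ for $z<\xi_e$, and is zero for $z\ge\xi_e$. The trace thus has bounding functions $(j_e)$.

Each period has $O(s)$ packets of $f$. In expectation, at least $\varepsilon s/Q$ of them have delay above $(1-\eta)D_f(\xi)$. This proves the lower bound. ∎

### Proof of Corollary 1

In the first case, $\xi_e(\varepsilon)\sim\log(1/\varepsilon)/\theta_e$ as $\varepsilon\to0$. Put $D_0=D_f((1/\theta_e)_e)$. Monotonicity and (2) give $D_f(\xi(\varepsilon))\sim D_0\log(1/\varepsilon)$.

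For $\eta<1/2$ and large $z$, apply Theorem 3 with $\varepsilon=\exp\big(-z/((1\pm2\eta)D_0)\big)$. Since $P^*$ is non-increasing,
$$C^{-1}\exp\Big(-\frac z{(1-2\eta)D_0}\Big)\le P^*(z)\le C\exp\Big(-\frac z{(1+2\eta)D_0}\Big).$$
Take logarithms, let $z\to\infty$, and then let $\eta\to0$.

In the second case, every $\xi_e(\varepsilon)$ is of exact order $\varepsilon^{-1/\alpha}$, and hence so is $D_f(\xi(\varepsilon))$. Apply Theorem 3 with $\eta=1/2$ and with $\varepsilon$ equal to suitable constant multiples of $z^{-\alpha}$. ∎

### Proof of Theorem 4

Let $x=Z^*+\eta(1+\|Z^*\|)\mathbf 1$, so that $\min_ex_e\ge\eta\|x\|/2$. Take $\bar D=\|x\|\max_{f'}D_{f'}(\mathbf 1)$. Then $H=H_1\|x\|$, where $H_1$ depends only on the network. For every $e$,
$$\kappa x_e\ge\delta:=\frac{\eta^3}{24H_1^2}.$$
This value of $\delta$ does not depend on $Z^*$, and we use it in the definition of $Z^*$.

An excess is determined by the list up to the relevant event. If that event has time $s$ in $\Omega^t$, the excess is therefore at most
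$$Y_e(s)\le Z_e(\lceil s\rceil)\le Z_e^*+\delta(t-s)\le x_e\big(1+\kappa(t-s)\big).$$
So Lemma 2 applies to $\Omega^t$ with $J=\{t\}$.

A packet of $f$ that is in the network at time $t$ with age $g$ exits at time $t$ in $\Omega^t$. Its transformed delay is $\kappa^{-1}\log(1+\kappa g)$, and this is at most $(1+\eta)D_f(x)$. Using $\exp(z)-1\le z\exp(z)$ and (5),
$$g\le(1+\eta)D_f(x)\exp(2\kappa\bar D)\le(1+\eta)^2D_f(x).\qquad∎$$

### Proof of Corollary 2

Since $1\le D_f(\mathbf 1)<\infty$ and $D_f(x)\le\|x\|D_f(\mathbf 1)$, we have $0<\theta^*<\infty$. By (2), $D_f(x)\le\sum_e\theta_ex_e/\theta^*$ for all $x$. Theorem 4 therefore gives
$$\mathrm{Age}_f(t)\le\frac{1+O(\eta)}{\theta^*}\sum_e\theta_eZ_e^*+O(1),$$
with constants depending only on the network and on $(\theta_e)$.

By the union bound,
$$P\{Z_e^*>z+1/r_e\}\le\frac{c_e\exp(-\theta_ez)}{1-\exp(-\theta_e\delta)}.$$
So $\mathbb E\exp\big((1-\eta)\theta_eZ_e^*\big)$ is bounded, uniformly in $t$ and in the trace. Independence and Chernoff's bound give a decay rate of at least $(1-O(\eta))\theta^*$. Let $\eta\to0$.

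For the converse, choose $x$ with $D_f(x)>1$ and $\sum_e\theta_ex_e<\theta^*+\eta$. As in the proof of Theorem 3, there is a finite $x$-conforming trace with rational lengths in which a packet of $f$ has delay above one. Let $Q$ be a common denominator, and let $s$ be the least multiple of $Q$ with $s\ge z+1$.

Scaling by $s$ and splitting gives an $sx$-conforming active scenario with $\mathrm{Age}_f(t)>z$ at some integer $t$. By Lemma 3 with no violations, all its stopped traces are $sx$-conforming as well.

Toss one independent coin for each $e$, with probability $\exp(-\theta_esx_e)$ of heads. For all $k$, let $Z_e(k)=sx_e+1/r_e$ on heads and $Z_e(k)=1/r_e$ on tails. Run the active scenario if all coins show heads, and the quiet scenario otherwise.

These sequences are independent envelopes with the required tails. Hence
$$P^\circ(z)\ge\exp\Big(-s\sum_e\theta_ex_e\Big)\ge\exp\big(-(z+1+Q)(\theta^*+\eta)\big).$$
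Letting $z\to\infty$ and then $\eta\to0$ completes the proof. ∎
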